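\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\rown}[1]{|\!|\!|#1|\!|\!|_\infty}
\newcommand{\kS}{\kappa_{\Sigma^*}}
\newcommand{\kG}{\kappa_{\Gamma^*}}
\newcommand{\Tz}{\widehat\Theta^{(0)}}
\newcommand{\Tone}{\widehat\Theta^{(1)}}
\newcommand{\Bone}{\widehat B^{(1)}}
\newcommand{\cS}{\mathcal S}

\title{A Short Proof of the Error Bounds for Learning\\ Gaussian DAGs from Network Data}
\author{Claude}
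\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Madrid Padilla and Zhou estimate a Gaussian directed acyclic graph (DAG) from dependent observations by alternating a Lasso step and a graphical Lasso step. Their main theorem bounds the errors of both estimates after one iteration. We give a short proof whose only probabilistic inputs are the tail bounds of a normal and a chi-square variable. It uses no Gaussian comparison inequality, net, matrix series or fixed point theorem. The bound for the DAG is obtained at every sparsity level, including a range that the original proof does not reach. The bound for the precision matrix is obtained with the original constant and at least the original probability. Some hypotheses have to be corrected, since the theorem is false as printed in the arXiv version. We state the corrections and give counterexamples.
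\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian Bayesian network expresses each of $p$ variables as a linear function of its parents in a directed acyclic graph (DAG), plus normal noise. When the $n$ observed individuals are linked by a network, their noise terms may be correlated. \citet{li} model the columns of such a data matrix $X\in\mathbb R^{n\times p}$ by
\begin{equation}\label{eq:model}
X_j=X\beta_j^*+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N_n(0,\omega_j^{*2}\Sigma^*),\qquad j=1,\dots,p,
\end{equation}
with independent $\varepsilon_1,\dots,\varepsilon_p$. The support of $\beta_j^*$ is the parent set of node $j$, and $\Theta^*=(\Sigma^*)^{-1}$ is supported on the network. Their main theorem states that, given a topological ordering, one iteration of block coordinate descent estimates both the $\beta_j^*$ and $\Theta^*$ accurately.

The proof of \citet{li}, the only one we know of, passes through twelve intermediate results and imports two substantial ones. The first is the restricted eigenvalue inequality of \citet{rwy}, which is proved by Gordon's comparison inequality, Gaussian concentration and peeling. \citet{rz} and \citet{oliveira} later used Maurey's empirical method \citep{pisier} to reduce such inequalities to sparse vectors. These still form a continuum, which is then handled by a net or a PAC-Bayesian argument. The second import is the perturbation bound for the graphical Lasso in \citet[Lemmas 5 and 6]{rwry}, which combines a matrix power series with Brouwer's fixed point theorem. Its extensions rely on Brouwer's theorem \citep{graczyk} or on Banach's \citep{waghmare}.

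In this paper we replace the whole chain, including both imports, by four short lemmas. They rest on three observations.
\begin{enumerate}
\item Maurey's random vector takes finitely many values. A union bound over these values already yields the restricted eigenvalue inequality.
\item The smallest eigenvalue that appears in the Lasso bound also controls $\|\beta_j^*\|_2$. This absorbs the remainder in the restricted eigenvalue inequality, whatever the sparsity.
\item The graphical Lasso solution moves continuously as the population objective is deformed into the sample objective. One matrix identity shows that its error never equals the claimed bound, so it stays below it.
\end{enumerate}
We do not prove the printed statement word for word, because it is false. Theorem~\ref{thm:main} has the same conclusions under corrected hypotheses. Whatever we attribute to \citet{li} refers to the arXiv version; we have not compared it with the journal version.

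Section~\ref{sec:model} recalls the model and Section~\ref{sec:method} the estimators. Section~\ref{sec:theory} states the theorem and compares it with earlier results, and Section~\ref{sec:disc} concludes. The complete proof is in Appendices~\ref{app:details}--\ref{app:lemmas}. Appendix~\ref{app:examples} contains the counterexamples, which the proof does not use.

\medskip\noindent
{\bf Notations}\quad We write $[p]=\{1,\dots,p\}$ and $q=\max\{n,p\}$, and assume $n,p\ge2$. The coordinate vectors are $e_k$. For a matrix $A$, the operator norm is $\|A\|_2$ and the smallest singular value is $\sigma_{\min}(A)$. Further, $\|A\|_\infty=\max_{i,l}|A_{il}|$, $\|A\|_1=\sum_{i,l}|A_{il}|$ and $\rown{A}=\max_i\sum_l|A_{il}|$. Note that $\|AA'\|_\infty\le\rown{A}\|A'\|_\infty$, and that $\|A\|_2\le\rown{A}$ for symmetric $A$.

\section{The DAG Model for Dependent Data}\label{sec:model}

The nodes are listed in a topological order, so the matrix $B^*$ with columns $\beta_j^*$ is strictly upper triangular, and $\varepsilon_j$ is independent of $X_k$ for $k<j$. Let $\Omega^*=\diag(\omega_j^{*2})$ and $\Psi^*=(I-B^*)^{-\top}\Omega^*(I-B^*)^{-1}$. Since $X=\varepsilon(I-B^*)^{-1}$,
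\begin{equation}\label{eq:law}
Xv\sim\mathcal N_n\big(0,(v^\top\Psi^*v)\,\Sigma^*\big)\qquad\text{for each fixed }v\in\mathbb R^p.
\end{equation}
The network is a known undirected graph $G^*$ on $[n]$ with maximum degree $m$. Let $\cS\subseteq[n]\times[n]$ consist of the diagonal and the edges of $G^*$, in both orientations. We assume $\supp(\Theta^*)\subseteq\cS$.

\section{Methods}\label{sec:method}

The algorithm of \citet{li} takes an initial precision matrix $\Tz\succ0$ and positive variance estimates $\widehat\Omega=\diag(\hat\omega_j^2)$. Its first iteration computes
\begin{align}
\hat\beta_j^{(1)}&\in\argmin_{\supp(\beta)\subseteq[j-1]}\ \frac1{2n}(X_j-X\beta)^\top\Tz(X_j-X\beta)+\lambda_n\|\beta\|_1,\label{eq:lasso}\\
\widehat S&=\frac1p\sum_{j=1}^p\hat\omega_j^{-2}\,(X_j-X\hat\beta_j^{(1)})(X_j-X\hat\beta_j^{(1)})^\top,\nonumber\\
\Tone&=\argmin_{\Theta\succ0,\ \supp(\Theta)\subseteq\cS}\ -\log\det\Theta+\Tr(\widehat S\Theta)+\lambda_p\|\Theta\|_1.\label{eq:glasso}
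\end{align}
The matrix with columns $\hat\beta_j^{(1)}$ is $\Bone$. Our results hold for every choice of minimizers in \eqref{eq:lasso}.

\section{Main Theoretical Results}\label{sec:theory}

Section~\ref{sec:bounds} gives the error bounds and their asymptotic consequences. Section~\ref{sec:compare} relates them to the printed theorem and to earlier proofs.

\medskip\noindent
{\bf Notations}\quad Let $s=\max_j\|\beta_j^*\|_0$ and
\[
\bar\omega=\max_j\omega_j^*,\quad \underline\omega=\min_j\omega_j^*,\quad \bar\psi^2=\max_j\Psi_{jj}^*,\quad \bar\kappa=\sigma_{\min}(\Psi^*),\quad r(\widehat\Omega)=\max_j\Big|\frac1{\hat\omega_j^2}-\frac1{\omega_j^{*2}}\Big|.
\]
With $\Gamma^*=[\Sigma^*\otimes\Sigma^*]_{\cS\cS}$, define
\[
\kS=\rown{\Sigma^*},\qquad \kG=\rown{(\Gamma^*)^{-1}},\qquad C=\max\{\kS\kG,\ \kS^3\kG^2\}.
\]
We have $\kS\ge\Sigma_{11}^*$. We also have $\kG\ge(\Sigma_{11}^*)^{-2}$, because $(A^{-1})_{aa}\ge1/A_{aa}$ for $A\succ0$. Hence
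\begin{equation}\label{eq:C}
C=\kS^3\kG^2\ge1/\Sigma_{11}^*.
\end{equation}

\subsection{Error Bounds and Consistency of $\Bone$ and $\Tone$}\label{sec:bounds}

\begin{assumption}\label{ass:init}
The matrix $\Tz\succ0$ is nonrandom, and $\|\Tz-\Theta^*\|_2\le M\le\sigma_{\min}(\Theta^*)$.
\end{assumption}

An initial value independent of $X$ is covered by conditioning. We use the assumption only through
\begin{equation}\label{eq:sandwich}
h\,\Theta^*\preceq\Tz\preceq2\,\Theta^*,
\end{equation}
where $h$ is the largest number in $(0,1]$ for which the left inequality holds. In particular, $h\ge1-M/\sigma_{\min}(\Theta^*)$. Fix $\tau>2$ and put
\[
c_1=\frac h{17},\qquad \bar\delta=40\sqrt2\sqrt{\frac{\tau\log n+\log4}p},\qquad
R=\frac52\,\bar\omega^2r(\widehat\Omega)+\frac{80\,\bar\psi\,s\lambda_n\sqrt{\log q}}{c_1\bar\kappa\,\underline\omega}.
\]

\begin{theorem}\label{thm:main}
Let $X$ follow \eqref{eq:model}, let Assumption~\ref{ass:init} hold, and let
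\begin{equation}\label{eq:lamn}
\lambda_n\ge12\bar\psi\bar\omega\left(\sqrt{\frac{2\log p}n}+\sqrt{\frac{2\log2+4\log p}n}\right).
\end{equation}
If $s=0$, assume also that $n\ge2\log p$.
\begin{enumerate}
\item[(a)] With probability at least $1-2/p-e^{-n/32}$,
\[
\max_j\|\hat\beta_j^{(1)}-\beta_j^*\|_2\le\frac{\sqrt s}{c_1\bar\kappa}\,\lambda_n.
\]
\item[(b)] Suppose $\max_i\Sigma^*_{ii}\le1$. With probability at least $1-2/p-e^{-n/32}-n^{2-\tau}-2q^{-6}$, the bound in (a) holds, and all $\widehat\Omega$ and $\lambda_p$ satisfying
\begin{equation}\label{eq:lamp}
\bar\delta+R\le\lambda_p\le\frac1{12(m+1)C}
\end{equation}
give
\[
\|\Tone-\Theta^*\|_2\le2\kG(m+1)\lambda_p.
\]
If $G^*$ has an edge, the right side is at most $4\kG m\lambda_p$.
\end{enumerate}
\end{theorem}

Both probabilities are at least
$(1-2/p)^2-\{(e^{n/32}-1)^{-1}+n^{2-\tau}+5n^2/q^4\}$,
the value stated by \citet{li}. Their two consistency rates follow. In their application, $N$ below is the number of diagonal blocks of $\Theta^*$.

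\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}(b), let $n,p\to\infty$ with $s,m\ge1$ and with $\tau,\bar\psi,1/\bar\kappa,1/h,\kS,\kG$ bounded. Set $\lambda_n$ and $\lambda_p$ equal to their lower bounds, and suppose $r(\widehat\Omega)=O_p(s\sqrt{\log p/N})$. Then $\max_j\|\hat\beta_j^{(1)}-\beta_j^*\|_2^2=O_p(s\log p/n)$. Moreover, let
\[
\epsilon=\begin{cases}ms\sqrt{\log^3p/n}&\text{if }p\gg N\log^2p\gtrsim n,\\[2pt] m\sqrt{\log n/p}&\text{if }n\gg s^2p\log p\log n\text{ and }N\gtrsim s^2p.\end{cases}
\]
If $\epsilon\to0$, then $\|\Tone-\Theta^*\|_2=O_p(\epsilon)$.
\end{corollary}

\begin{remark}
For an arbitrary value of $\sigma^2=\max_i\Sigma_{ii}^*$, part (b) holds with $\sigma^2(\bar\delta+R)$ on the left of \eqref{eq:lamp}. To see this, apply it to $X/\sigma$, $\sigma^2\Tz$ and $\lambda_p/\sigma^2$.
\end{remark}

\subsection{Comparison to Other Results}\label{sec:compare}

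Part (a) is the first assertion of the printed theorem, with two exclusions. The initial value may not depend on $X$, which the original proof also requires, and an empty DAG needs $n\ge2\log p$. Examples~\ref{ex:dep} and~\ref{ex:empty} show that neither exclusion can be dropped. The constant $c_1$ is unspecified in the original, and it must depend on $h$ by Example~\ref{ex:R}. The original proof goes through an oracle inequality that needs $s\lesssim\bar\kappa n/(\bar\psi^2\log p)$. The printed theorem has no such condition, and our proof needs none.

For the second assertion, \citet{li} take $0<b<\underline\omega^2/2-\max_j|\hat\omega_j^2-\omega_j^{*2}|$ and assume, in place of \eqref{eq:lamp},
\begin{equation}\label{eq:printed}
\begin{gathered}
\lambda_p\ge\bar\delta+\bar R,\qquad \bar R=\max\Big\{6\bar\omega r(\widehat\Omega),\ \frac{72\bar\omega\bar\psi s\log q}{b}\sqrt{\frac{\log p}n}\Big\},\\
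\bar\delta^2\max\{160,24mC\}\le1,\qquad \max\Big\{r(\widehat\Omega),\ \frac{4s\bar\omega^3\log q}b\sqrt{\frac{\log p}n}\Big\}\le\frac1{24C}.
\end{gathered}
\end{equation}
We do not need $b$. Apart from the case $m=0$, where the printed bound is zero, we make three corrections.
\begin{enumerate}
\item \emph{The scale of $\Sigma^*$.} The constant in $\bar\delta$ comes from \citet{rwry} and presupposes $\Sigma_{ii}^*\le1$. Without a normalization the assertion fails (Example~\ref{ex:scale}).
\item \emph{The bias term.} The printed $\bar R$ omits the constant of the Lasso bound and one factor $\bar\omega$, and either omission makes the assertion false (Examples~\ref{ex:R} and~\ref{ex:omega}). The correction costs nothing in rate, and the second term even improves by a factor $\sqrt{\log q}$. Under the assumptions of Corollary~\ref{cor:rates} we have $R\le(5\bar\omega/12+o(1))\bar R$, so the printed threshold itself is eventually valid if $\bar\omega\le2$.
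\item \emph{The upper bound on $\lambda_p$.} The original proof uses the inequality $4\kG\lambda_p\le1/(6\kS^3\kG m)$. By \eqref{eq:C} this is $24mC\lambda_p\le1$, which implies our upper bound when $m\ge1$. It does not follow from \eqref{eq:printed}, and without it the assertion fails even for $\lambda_p=\bar\delta+\bar R$ (Example~\ref{ex:large}).
\end{enumerate}
There is also one convention. \citet{li} index $\Gamma^*$ by $\supp(\Theta^*)$, which equals $\cS$ when $G^*$ is the conditional independence graph. If $G^*$ has superfluous edges, we count them in $\kG$. The original proof needs this convention too, since Lemma 6 of \citet{rwry} concerns the program restricted to the index set of $\Gamma^*$.

Several steps of our proof have known sources. The expectation computed in Lemma~\ref{lem:re} is the one behind the transfer principle of \citet[Lemma 5.1]{oliveira}; we add that its hypothesis is needed only on a finite set. Lemma~\ref{lem:lasso} starts from the usual basic inequality \citep{brt}. Absorbing the remainder by an a priori $\ell_1$ bound is an idea used by \citet{loh}, who impose the bound as a constraint, whereas here the model supplies it. The polarization in Lemma~\ref{lem:cov} and the role of $\kS,\kG$ in Lemma~\ref{lem:glasso} come from \citet{rwry}. The method of continuity is classical. For the graphical Lasso, \citet{sun} localize along a line segment, and \citet{chen} study continuity of the solution in the data.

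\section{Discussion}\label{sec:disc}

The one-iteration bounds follow from scalar tail estimates, finite union bounds and the intermediate value theorem. Our argument does not extend directly to later iterations. There the weight matrix depends on $X$, and Example~\ref{ex:dep} shows that lying in a fixed operator norm ball around $\Theta^*$ is then not enough. We also leave open the best dependence on $m$, $\kS$ and $\kG$ in the upper bound of \eqref{eq:lamp}.

\appendix

\section{Technical Details of Section~\ref{sec:theory}}\label{app:details}

\subsection{Tail Bounds}

For a standard normal variable $g$ and $x>0$, we have $\mathbb P(|g|>x)\le2e^{-x^2/2}$. By \citet[Lemma 1]{lm},
\begin{equation}\label{eq:chi}
\mathbb P\big(\chi_k^2\ge k+2\sqrt{kx}+2x\big)\le e^{-x},\qquad \mathbb P\big(\chi_k^2\le k-2\sqrt{kx}\big)\le e^{-x}.
\end{equation}
No other result from the literature is used.

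\subsection{Error Bound of $\Bone$}

Let $\widehat\Psi=X^\top\Theta^*X/n$ and $\Delta_j=\hat\beta_j^{(1)}-\beta_j^*$.

\begin{lemma}[Restricted eigenvalue inequality]\label{lem:re}
Let $n\ge2\log p$. With probability at least $1-1/p-e^{-n/32}$, we have $\max_k\widehat\Psi_{kk}\le5\bar\psi^2$ and
\[
\frac14v^\top\Psi^*v\le v^\top\widehat\Psi v+110\,\bar\psi^2\,\frac{\log p}n\|v\|_1^2\qquad\text{for all }v\in\mathbb R^p.
\]
\end{lemma}

\begin{lemma}[Lasso error]\label{lem:lasso}
Under the assumptions of Theorem~\ref{thm:main}(a), with probability at least $1-2/p-e^{-n/32}$,
\begin{equation}\label{eq:lassoerr}
\|\Delta_j\|_2\le\frac{\sqrt s\lambda_n}{c_1\bar\kappa}\quad\text{and}\quad\|\Delta_j\|_1\le\frac{4s\lambda_n}{c_1\bar\kappa}\qquad\text{for all }j\in[p].
\end{equation}
\end{lemma}

\subsection{Error Bound of $\Tone$}

\begin{lemma}[Residual covariance]\label{lem:cov}
Let $\max_i\Sigma_{ii}^*\le1$. On an event of probability at least $1-n^{2-\tau}-2q^{-6}$, the conditions \eqref{eq:lassoerr} and $\bar\delta+R\le\lambda_p\le1/12$ imply $\|\widehat S-\Sigma^*\|_\infty\le\lambda_p/2$.
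\end{lemma}

\begin{lemma}[Graphical Lasso error]\label{lem:glasso}
If $\|\widehat S-\Sigma^*\|_\infty\le\lambda_p/2$ and $0<12(m+1)C\lambda_p\le1$, then $\|\Tone-\Theta^*\|_\infty<2\kG\lambda_p$.
\end{lemma}

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Part (a) is contained in Lemma~\ref{lem:lasso}. For (b), intersect the events of Lemmas~\ref{lem:lasso} and~\ref{lem:cov}. By \eqref{eq:C} we have $C\ge1$, so \eqref{eq:lamp} gives $\lambda_p\le1/12$ and hence $\|\widehat S-\Sigma^*\|_\infty\le\lambda_p/2$. By Lemma~\ref{lem:glasso}, the entries of $\Tone-\Theta^*$ are smaller than $2\kG\lambda_p$ in absolute value. This matrix is symmetric with at most $m+1$ nonzero entries per row, so its operator norm is at most $2\kG(m+1)\lambda_p$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
\begin{proof}
Since $\bar\kappa\le\underline\omega^2\le\bar\omega^2\le\bar\psi^2$, we have $\lambda_n\asymp\sqrt{\log p/n}$, which gives the first claim. Also
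\[
\lambda_p=O_p\Big(\sqrt{\log n/p}+s\sqrt{\log p/N}+s\sqrt{\log p\log q/n}\Big).
\]
In the first regime, eventually $q=p$, and $1/N\lesssim\log^2p/n$. In the second, eventually $q=n$, and both $s^2/N$ and $s^2\log p/n$ are $O(1/p)$. Thus $m\lambda_p=O_p(\epsilon)$ in both. If $\epsilon\to0$, then \eqref{eq:lamp} holds with probability tending to one, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\section{Proofs of Intermediate Results for Theorem~\ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:re}}
\begin{proof}
By \eqref{eq:law}, $w^\top\widehat\Psi w$ is distributed as $(w^\top\Psi^*w)\chi_n^2/n$ for each fixed $w$. Taking $x=n$ in \eqref{eq:chi}, we get $\max_k\widehat\Psi_{kk}\le5\bar\psi^2$ except with probability $pe^{-n}\le1/p$.

Let $Q=\widehat\Psi-\Psi^*/4$ and $K=\lfloor n/(20\log p)\rfloor$. There are at most $(2p)^K\le e^{n/10}$ sums $w$ of $K$ vectors from $\{\pm e_1,\dots,\pm e_p\}$. Taking $x=9n/64$ in \eqref{eq:chi}, we get $w^\top Qw\ge0$ for all these sums, except with probability $e^{n/10-9n/64}\le e^{-n/32}$.

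Fix $X$ in both events, and let $\|v\|_1=1$. Let $w$ be the sum of $K$ independent random vectors, each equal to $\sign(v_k)e_k$ with probability $|v_k|$. Each has mean $v$, so
\[
0\le\mathbb E\,w^\top Qw=K(K-1)\,v^\top Qv+K\sum_k|v_k|Q_{kk}.
\]
If $K\ge1$, this gives $(K-1)v^\top Qv\ge-5\bar\psi^2$. We always have $v^\top Qv\ge-v^\top\Psi^*v/4\ge-\bar\psi^2/4$. Hence $(K+1)v^\top Qv\ge-\frac{11}2\bar\psi^2$, also when $K=0$. The claim follows from $K+1>n/(20\log p)$ and homogeneity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lasso}}
\begin{proof}
Write $\beta=\beta_j^*$, $\Delta=\Delta_j$, $\lambda=\lambda_n$ and $\rho=\sqrt s\lambda/(h\bar\kappa)$. We must show $\|\Delta\|_2\le17\rho$ and $\|\Delta\|_1\le68\sqrt s\rho$. Observe that
\[
\omega_j^{*2}=(e_j-\beta)^\top\Psi^*(e_j-\beta)\ge\bar\kappa\,(1+\|\beta\|_2^2).
\]
This and \eqref{eq:lamn} give
\begin{equation}\label{eq:apriori}
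\|\beta\|_1^2\le s\bar\omega^2/\bar\kappa,\qquad \lambda^2\ge1600\,\bar\psi^2\bar\omega^2\log p/n.
\end{equation}

\emph{Case 1: $n\ge2\log p$.} Let $k<j$. Given $X_k$, the variable $X_k^\top\Tz\varepsilon_j$ is centered normal. Its variance is at most $4n\bar\omega^2\widehat\Psi_{kk}$, because $\Tz\Sigma^*\Tz\preceq2\Tz\preceq4\Theta^*$ by \eqref{eq:sandwich}. Except with probability $\binom p2\cdot2p^{-3}\le1/p$, all these variables lie within $\sqrt{6\log p}$ conditional standard deviations of zero. On this event and that of Lemma~\ref{lem:re},
\[
|X_k^\top\Tz\varepsilon_j|/n\le\bar\psi\bar\omega\sqrt{120\log p/n}\le\lambda/2\qquad\text{for all }k<j.
\]
Comparing the objective \eqref{eq:lasso} at $\beta+\Delta$ and at $\beta$, and using \eqref{eq:sandwich}, we obtain $h\Delta^\top\widehat\Psi\Delta\le\lambda\|\Delta\|_1+2\lambda(\|\beta\|_1-\|\beta+\Delta\|_1)$. Add $\lambda\|\Delta\|_1$ to both sides and use $|x|+|y|-|x+y|\le2\min\{|x|,|y|\}$:
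\begin{equation}\label{eq:basic}
h\,\Delta^\top\widehat\Psi\Delta+\lambda\|\Delta\|_1\le4\lambda\sum_k\min\{|\Delta_k|,|\beta_k|\}\le4\lambda\min\big\{\sqrt s\|\Delta\|_2,\ \|\beta\|_1\big\},
\end{equation}
where the sum is over the coordinates of $\Delta$ and $\beta$. In particular, $\Delta^\top\widehat\Psi\Delta\le4\bar\kappa\rho\|\Delta\|_2$ and $\|\Delta\|_1\le4\|\beta\|_1$. Lemma~\ref{lem:re} and \eqref{eq:apriori} now give
\[
\frac{\bar\kappa}4\|\Delta\|_2^2\le4\bar\kappa\rho\|\Delta\|_2+110\,\bar\psi^2\frac{\log p}n\cdot\frac{16s\bar\omega^2}{\bar\kappa}\le4\bar\kappa\rho\|\Delta\|_2+1.1\,\bar\kappa\rho^2.
\]
Hence $\|\Delta\|_2\le17\rho$, and $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2\le68\sqrt s\rho$ by \eqref{eq:basic}.

\emph{Case 2: $n<2\log p$ and $s\ge1$.} Here a crude bound suffices. By \eqref{eq:chi} with $x=2\log p$, we have $\varepsilon_j^\top\Theta^*\varepsilon_j\le10\bar\omega^2\log p$ for all $j$, except with probability $1/p$. The same comparison of objectives gives $\lambda\|\beta+\Delta\|_1\le\lambda\|\beta\|_1+10\bar\omega^2\log p/n$. Since $\bar\psi^2\ge\bar\kappa$, \eqref{eq:apriori} gives $\lambda\ge28\bar\omega\sqrt{\bar\kappa}$ and
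\[
\|\Delta\|_2\le\|\Delta\|_1\le2\|\beta\|_1+\frac{10\bar\omega^2\log p}{n\lambda}\le\frac{\sqrt s\lambda}{14\bar\kappa}+\frac{\lambda}{160\bar\kappa}\le\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov}}
\begin{proof}
We may assume $\bar\delta\le1/12$. Put $\delta=4\sqrt{\log(4n^\tau)/p}\le\bar\delta/14$, and for $i\in[n]$ define the vectors
\[
a_i=\Big(\frac{\varepsilon_{ij}}{\omega_j^*\sqrt p}\Big)_{j\in[p]},\qquad \hat a_i=\Big(\frac{\varepsilon_{ij}-(X\Delta_j)_i}{\omega_j^*\sqrt p}\Big)_{j\in[p]}.
\]
Each of the $2n^2$ variables $\|a_i\pm a_l\|_2^2$ is distributed as $(\Sigma_{ii}^*+\Sigma_{ll}^*\pm2\Sigma_{il}^*)\chi_p^2/p$. By \eqref{eq:chi} with $x=\log(4n^\tau)\le p$, all are within a factor $1\pm\delta$ of their means, except with probability $n^{2-\tau}$. Polarization then gives $|\langle a_i,a_l\rangle-\Sigma_{il}^*|\le\delta$ for all $i,l$. The entries of $X$ have variance at most $\bar\psi^2$, so $\|X\|_\infty\le4\bar\psi\sqrt{\log q}$ except with probability $2npq^{-8}\le2q^{-6}$.

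On these two events, H\"older's inequality and \eqref{eq:lassoerr} give
\[
\|\hat a_i-a_i\|_2\le u:=\frac{16\,\bar\psi\,s\lambda_n\sqrt{\log q}}{c_1\bar\kappa\,\underline\omega}.
\]
Note that $R=\frac52\bar\omega^2r(\widehat\Omega)+5u$. As $\delta,u\le1/60$, all $a_i$ and $\hat a_i$ have norm at most $1.1$. Finally, $\widehat S_{il}=\sum_j(\omega_j^{*2}/\hat\omega_j^2)\,\hat a_{ij}\hat a_{lj}$, and each weight $\omega_j^{*2}/\hat\omega_j^2$ is within $\bar\omega^2r(\widehat\Omega)$ of one. By the Cauchy--Schwarz inequality,
\begin{align*}
|\widehat S_{il}-\Sigma_{il}^*|&\le\bar\omega^2r(\widehat\Omega)\|\hat a_i\|_2\|\hat a_l\|_2+u\,(\|a_i\|_2+\|\hat a_l\|_2)+\delta\\
&\le1.21\,\bar\omega^2r(\widehat\Omega)+2.2\,u+\delta\le(R+\bar\delta)/2\le\lambda_p/2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:glasso}}
\begin{proof}
Let $F_1$ be the objective in \eqref{eq:glasso}, let $F_0(\Theta)=-\log\det\Theta+\Tr(\Sigma^*\Theta)$, and put $F_t=(1-t)F_0+tF_1$ for $t\in[0,1]$. Each $F_t$ is strictly convex and at least $-\log\det\Theta+c\Tr\Theta$, where $c=\min\{\sigma_{\min}(\Sigma^*),\lambda_p\}$. So it has a unique minimizer $\Theta_t$ on the feasible set of \eqref{eq:glasso}, and all $\Theta_t$ lie in one compact set of positive definite matrices. Any limit point of $\Theta_{t'}$ as $t'\to t$ minimizes $F_t$. Hence $\Theta_t$ is a continuous path from $\Theta_0=\Theta^*$ to $\Theta_1=\Tone$.

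If the claim fails, then for some $t$ the matrix $\Delta=\Theta_t-\Theta^*$ has $\|\Delta\|_\infty=x:=2\kG\lambda_p$. Put $D=\Sigma^*-\Theta_t^{-1}$. The optimality condition for $\Theta_t$ gives
\[
\|D_{\cS}\|_\infty\le t\big(\|\widehat S-\Sigma^*\|_\infty+\lambda_p\big)\le\tfrac32\lambda_p.
\]
Since $D=\Sigma^*\Delta\Theta_t^{-1}=\Sigma^*\Delta(\Sigma^*-D)$, we have the identity
\begin{equation}\label{eq:identity}
\Sigma^*\Delta\Sigma^*=D+\Sigma^*\Delta D.
\end{equation}
Here $\|\Sigma^*\Delta\Sigma^*\|_\infty\le\kS^2x$ and $\rown{\Sigma^*\Delta}\le\kS(m+1)x\le1/6$. Thus \eqref{eq:identity} gives $\|D\|_\infty\le\frac65\kS^2x$, and so
\[
\|\Sigma^*\Delta D\|_\infty\le\tfrac65(m+1)\kS^3x^2\le\tfrac25\lambda_p.
\]
As $\Delta$ is supported on $\cS$, the restriction of the left side of \eqref{eq:identity} to $\cS$ is $\Gamma^*\Delta_{\cS}$. Therefore $x\le\kG(\frac32+\frac25)\lambda_p<x$, a contradiction.
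\end{proof}

\section{Counterexamples to the Printed Statement}\label{app:examples}

Unless stated otherwise, we take $n=p\to\infty$, $\tau=3$, $b=1/8$, $B^*=0$, $\widehat\Omega=\Omega^*=I$ and $\Tz=\Theta^*$, with $\lambda_n$ and $\lambda_p$ equal to their lower bounds in \eqref{eq:lamn} and \eqref{eq:printed}. Limits of random quantities are in probability.

\subsection{The Bound for $\Bone$}

Here $\Sigma^*=I$. Since $s=0$, the printed bound asserts that $\Bone=0$. This requires $|X_k^\top\Tz X_j|\le n\lambda_n$ for all $k<j$.

\begin{example}[Dependent initial value]\label{ex:dep}
Let $u_k=X_k/\|X_k\|_2$ and $\Tz=I+(u_1u_2^\top+u_2u_1^\top)/4$. Then $\|\Tz-I\|_2\le1/2$, but $X_1^\top\Tz X_2/n\to1/4$ while $\lambda_n\to0$.
\end{example}

\begin{example}[Empty DAG with small $n$]\label{ex:empty}
Fix $n=100$ and let $p\to\infty$, so that the printed probability eventually exceeds $0.9$. The two columns of $X$ with the largest first entries have inner product $(2+o_p(1))\log p$, while $n\lambda_n=O(\sqrt{\log p})$.
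\end{example}

\subsection{The Bound for $\Tone$}

In the next three examples, $\Sigma^*$ is block diagonal with $2\times2$ blocks $\Sigma_0$ having unit variances and correlation $1/2$. Then $m=1$ and \eqref{eq:glasso} separates over the blocks. In each example, \eqref{eq:printed} holds for large $n$.

\begin{example}[Scale]\label{ex:scale}
Fix a large $n=p$, multiply $\Sigma^*$ by $\sigma^2$, and let $\sigma\to\infty$. On the event $\Bone=0$, the first block of $\sigma^2\Tone$ tends to the inverse of an unscaled sample covariance matrix, which almost surely differs from $\Sigma_0^{-1}$. So the error is at least of order $\sigma^{-2}$, while $4\kG m\lambda_p$ is of order $\sigma^{-4}$.
\end{example}

\begin{example}[The Lasso constant]\label{ex:R}
Let the DAG have the edges $2k-1\to2k$, with weight one. If $\lambda_n$ is large enough, or if $\Tz=h\Theta^*$ with $h=h_n$ small enough, then $\Bone=0$ with probability tending to one. The first block of $\widehat S$ then tends to $\frac32\Sigma_0$, and that of $\Tone$ to $\frac23\Sigma_0^{-1}$, although $\lambda_p\to0$. The second choice also shows that $c_1$ cannot be independent of $h$.
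\end{example}

\begin{example}[The factor $\bar\omega$]\label{ex:omega}
For a large fixed $w$, let $\omega_j^*=w$ and $\hat\omega_j^2=w^2+1/4$ for $j\ge2$. Then $r(\widehat\Omega)\le1/(4w^4)$, so $\lim\lambda_p=O(w^{-3})$. The first block of $\widehat S$ tends to $\Sigma_0/(1+1/(4w^2))$, and that of $(\Tone)^{-1}$ is entrywise within $\lambda_p$ of the first block of $\widehat S$. So the error is at least of order $w^{-2}$.
\end{example}

\begin{example}[The upper bound on $\lambda_p$]\label{ex:large}
We construct a network of bounded degree whose missing edges impose linear equations on the diagonal of $\Theta$.

\emph{The network.} Let $\nu=10^6$. Let $V$ be the space of vectors $t=(x_1,\dots,x_\nu,y_1,\dots,y_\nu,z)$ satisfying
\[
x_i=x_{i+1},\quad y_i=y_{i+1}\quad(i<\nu),\qquad x_\nu/4+z/\nu=y_\nu.
\]
Write $x,y$ for the common values. Let $t^*\in V$ have $x^*=z^*=1$ and $y^*=1/4+1/\nu$. Take one primary vertex for each coordinate $a$ of $t$, and two auxiliary vertices $\ell',\ell''$ for each of the above equations $\sum_ac_{\ell a}t_a=0$. For $\gamma,\eta>0$, let $L$ be the unit triangular matrix that fixes the auxiliary coordinate vectors and has
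\[
Le_a=e_a+\gamma\sum_{\ell:\,c_{\ell a}\ne0}(e_{\ell'}+c_{\ell a}e_{\ell''}).
\]
Put $\Lambda=\diag(t^*)\oplus\eta I$ and $\Sigma_0=(L\Lambda L^\top)^{-1}$, and let $\cS$ be the support of $\Sigma_0^{-1}$. Each $Le_a$ has at most five nonzero entries, and each vertex occurs in at most three of these vectors, so $m\le12$.

The $(\ell',\ell'')$ entry of $L(\diag(t)\oplus0)L^\top$ is $\gamma^2\sum_ac_{\ell a}t_a$. Every other off-diagonal entry involves at most one $t_a$, and no two primary vertices are adjacent. Consequently,
\begin{equation}\label{eq:ties}
L(T\oplus0)L^\top\text{ is supported on }\cS\iff T=\diag(t)\text{ with }t\in V.
\end{equation}
In the next two steps we let $\eta\to0$ and then $\gamma\to0$.

\emph{The constant $\kG$ of $\Sigma_0$.} Let $\|E\|_\infty\le1$. Among matrices $\Delta=LHL^\top$ supported on $\cS$, the matrix $(\Gamma^*)^{-1}E_{\cS}$ minimizes
\[
\tfrac12\Tr(\Sigma_0\Delta\Sigma_0\Delta^\top)-\Tr(E^\top\Delta)=\tfrac12\sum_{i,l}\frac{H_{il}^2}{\Lambda_{ii}\Lambda_{ll}}-\Tr(E^\top\Delta).
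\]
As $\eta\to0$, the minimizing $H$ stays bounded and its entries outside the primary block tend to zero. By \eqref{eq:ties}, the iterated limit of $\Delta$ is $\diag(t)\oplus0$, where $t$ minimizes $\sum_a\{t_a^2/(2t_a^{*2})-E_{aa}t_a\}$ over $V$. With a multiplier $\mu$ for the equation $\nu x/4+z=\nu y$,
\[
x=\alpha_1-\mu/4,\qquad y=y^{*2}(\alpha_2+\mu),\qquad z=\alpha_3-\mu,
\]
where the $\alpha_i\in[-1,1]$ are averages of diagonal entries of $E$. If $|\mu|>4$, then $x$ and $z$ both have the sign opposite to $y$, which contradicts that equation. So $|\mu|\le4$ and $\|t\|_\infty\le5$. Hence $\kG\le6$ once $\gamma$, and then $\eta$, is small.

\emph{The minimizer.} Let $\Theta^\circ$ solve \eqref{eq:glasso} with $\widehat S=\Sigma_0$ and $\lambda_p=3$. Writing $\Theta=L\Lambda^{1/2}\Xi\Lambda^{1/2}L^\top$, the objective is a constant plus $-\log\det\Xi+\Tr\Xi+3\|\Theta\|_1$. Comparison with $\Xi=I$ keeps the minimizing $\Xi$ in a compact set of positive definite matrices. So as $\eta\to0$, every limit point of $\Theta^\circ$ has the form \eqref{eq:ties}. Hadamard's inequality gives $-\log\det\Xi+\Tr\Xi\ge\sum_i(\Xi_{ii}-\log\Xi_{ii})$, and each auxiliary summand is at least one. Both bounds are attained by the feasible matrices $L(\diag(t)\oplus\eta I)L^\top$ with positive $t\in V$. Therefore the iterated limit of $\Theta^\circ$ is $\diag(t)\oplus0$, where $t$ minimizes $\sum_a\{(1/t_a^*+3)t_a-\log t_a\}$ over positive $t\in V$. With a multiplier $\mu$ as before,
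\[
1/x=4+\mu/4,\qquad 1/y=1/y^*+3-\mu,\qquad 1/z=4+\mu.
\]
Since $z>0$, we have $\mu>-4$. Thus $x<1/3$, $y>1/11$ and $z=\nu(y-x/4)>\nu/132$. We can therefore fix $\gamma,\eta$ so that
\[
\|\Theta^\circ-\Sigma_0^{-1}\|_2>7000,\qquad\text{while}\qquad4\kG m\cdot3\le864.
\]

\emph{The data.} Let $\Sigma^*$ be block diagonal with blocks $\zeta\Sigma_0$, where $\zeta=\bar\delta/3\to0$. Then $R=\bar R=0$, $\lambda_p=3\zeta$ and $C=O(1/\zeta)$. So \eqref{eq:printed} and $\max_i\Sigma_{ii}^*\le1$ hold eventually. By Theorem~\ref{thm:main}(a), $\Bone=0$ with probability tending to one. The first block of $\widehat S/\zeta$ therefore tends to $\Sigma_0$, and that of $\zeta\Tone$ to $\Theta^\circ$. With probability tending to one, the error exceeds $7000/\zeta$, while the printed bound is at most $864/\zeta$.
\end{example}

\end{document}
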